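\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esslimsup}{ess\,lim\,sup}
\DeclareMathOperator*{\essliminf}{ess\,lim\,inf}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title{Reachable Sets and Minimal Control Time of a Repairable System with Degraded States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a repairable system with a good state, finitely many degraded states and a failed state. Each degraded or failed state is entered at the same constant rate from all better states, the maximum repair time is finite, and the repair rates are the controls. For one degraded state, Adu and Hu asserted that a class of decreasing distributions can be reached in any positive time. We show that, if the rates may change sign, every probability state can be reached in any positive time. If the rates are nonnegative, as the model requires, the assertion fails, and we determine the exact reachable set for every initial state and every final time. For Lipschitz targets that vanish only at the maximum repair time, we give conditions for reachability with locally bounded rates, which are also necessary for nondegenerate initial states. Finally, we compute the minimal time needed to reach a steady state. If the steady state is Lipschitz and its repair rates do not vanish identically near zero, one time-independent nonnegative feedback attains this time from all initial states whose minimal time exceeds a prescribed positive number.
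\end{abstract}

\section{Introduction}

Machines, networks and power installations usually pass through stages of reduced performance before they stop working, and maintenance can return them to service from any of these stages. An operator decides how quickly repairs are completed, but cannot run a repair backwards. This paper determines which probability distributions over the stages the operator can produce, and how soon.

We label the good state by $0$, the degraded states by $1,\dots,n-1$ in order of severity, and the failed state by $n\geq1$. For $i=1,\dots,n$ the model reads
\begin{equation}\label{system}
\left\{\begin{aligned}
&\dot p_0(t)=-\Lambda p_0(t)+\sum_{k=1}^n\int_0^L\mu_k(x,t)p_k(x,t)\,dx,\\
&\partial_tp_i(x,t)+\partial_xp_i(x,t)=-(\mu_i(x,t)+\gamma_i)p_i(x,t),
\end{aligned}\right.
\end{equation}
with boundary conditions
\begin{equation}\label{BC}
p_i(0,t)=\lambda_i\Big(p_0(t)+\sum_{1\le k<i}\hat p_k(t)\Big)
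\end{equation}
and initial conditions
\begin{equation}\label{IC}
p_0(0)=\phi_0,\qquad p_i(x,0)=\phi_i(x).
\end{equation}
The notation is as follows.
\begin{enumerate}
\item[1)] $p_0(t)$ is the probability of the good state, and $p_i(x,t)$ is the density of state $i$ with respect to the elapsed repair time $x\in[0,L]$, where $0<L<\infty$. A hat denotes the integral in $x$ over $(0,L)$.
\item[2)] State $i$ is entered from every better state at the rate $\lambda_i>0$. We write $\Lambda=\sum_k\lambda_k$ and $\gamma_i=\sum_{k>i}\lambda_k$, so that $\gamma_n=0$.
\item[3)] $\mu_i\ge0$ is the rate of repair from state $i$ to state $0$. For time-independent rates one assumes
\begin{equation}\label{mu}
\int_0^l\mu_i\,dx<\infty\quad(0<l<L),\qquad\int_0^L\mu_i\,dx=\infty,
\end{equation}
so that all repairs end by $x=L$.
\item[4)] The initial state is nonnegative and has total probability one.
\end{enumerate}

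Models of this kind come from the supplementary variable method \cite{Cox,Chung}, and the case $n=2$ is due to Gupta and Agarwal \cite{GA}. Well-posedness and stability for time-independent rates are treated in \cite{XYZ,Hu16,AH}, and optimal repair rates for related systems in \cite{BHM,HL}. The closest earlier work is that of Adu and Hu, for $n=1$ in \cite{AH1} and for $n=2$ in \cite{AH}. Adapting an idea of Elamvazhuthi \emph{et al.} \cite{EKKB}, they use a feedback that involves $\partial_xp_i$ and a gain that tends to infinity at the final time. Their main result \cite[Theorem 3.1]{AH} states that every target in a class $\mathcal D$ of decreasing $W^{1,1}$ distributions is reached from every initial state in any time $T>0$. For Lipschitz targets and under further conditions, \cite[Theorem 3.2]{AH} adds that the rates are bounded away from $x=L$.

That feedback cannot be nonnegative in general (Remark \ref{rem_sign}). We therefore treat the problem both with and without the sign constraint, for every $n$.
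\begin{itemize}
\item For nonnegative, possibly unbounded rates, Theorem \ref{thm_reach} gives explicit necessary and sufficient conditions for one state to be steered exactly to another in time $T$. It assumes no monotonicity, regularity or boundary compatibility. In particular, the controllability stated in \cite{AH} holds with nonnegative rates if and only if $T\ge L$ and $\lambda_2(1+\lambda_1L)\le\lambda_1$ (Corollary \ref{cor}).
\item For rates of either sign, Theorem \ref{thm_signed} gives controllability in any time to all probability states, rather than only to $\mathcal D$.
\item For Lipschitz targets that vanish only at $L$, Theorem \ref{thm_bdd} gives conditions for reachability with nonnegative rates bounded away from $x=L$. They are also necessary under a nondegeneracy assumption on the initial state.
\item For a steady target, Theorem \ref{thm_steady} gives the minimal control time, and a time-independent, derivative-free, nonnegative feedback that reaches the target in finite time. Suppose the target is Lipschitz and none of its repair rates vanishes identically near $x=0$. Then, with a gain depending on $\varepsilon>0$, this feedback is time-optimal for all initial states whose minimal time is at least $\varepsilon$.
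\end{itemize}

Some of the phenomena and tools are known in other settings. Sign constraints produce a positive waiting time for heat equations \cite{PZ}. The Lotka--McKendrick equation has been controlled while keeping the state positive \cite{HMT}, and age-structured models have been stabilized through a scalar dilution rate \cite{KK}. Attainable distributions are a classical subject in finite-dimensional manpower models \cite{Davies}. Our designs borrow two standard devices, gains that blow up at a prescribed time \cite{SWHK} and relay laws with a sliding regime \cite{Utkin}. The proofs below use none of these results.

Section \ref{sec_wp} defines solutions and derives the constraints imposed by nonnegative rates. Section \ref{sec_control} presents the feedback laws, the main theorems and their proofs. Section \ref{sec_concl} concludes, and one elementary construction is left to Section \ref{app}.

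\section{Well-posedness and Constraints on the Trajectories}\label{sec_wp}

Let $X=\mathbb R\times L^1(0,L)^n$ with the sum of the norms, and let $\PP$ be the set of its nonnegative elements of norm one. Fix $T>0$, and put $\Omega=(0,L)\times(0,T)$ and $D=\partial_t+\partial_x$. A \emph{characteristic} is a segment $x-t=\text{const}$ in $\overline\Omega$. It enters through $t=0$ or $x=0$, and leaves through $t=T$ or $x=L$.

Let $\W$ be the space of measurable functions $u$ that are absolutely continuous on almost every characteristic and satisfy
\[
Du\in L^1(\Omega),\quad u(\cdot,0)\in L^1(0,L),\quad u(0,\cdot)\in L^1(0,T),\quad u(L,\cdot)=0 .
\]
Integration along characteristics and Fubini's theorem show that $u(\cdot,t)\in L^1(0,L)$ for every $t$, and that $\hat u$ is absolutely continuous with
\begin{equation}\label{balance}
\frac{d\hat u}{dt}=u(0,t)+\int_0^LDu\,dx .
\end{equation}
If $u\in\W$, then $u^+,u^-,|u|\in\W$. For a nonnegative function that is nonincreasing along characteristics, the condition $Du\in L^1(\Omega)$ follows from the other conditions. Pointwise relations are understood almost everywhere. We also use the following \emph{comparison principle}: if $f$ is absolutely continuous, $f(0)\le0$, and $\dot f\le0$ on $\{f>0\}$, then $f\le0$.

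Given real-valued measurable rates and $\vec\phi\in\PP$, a \emph{solution} is a nonnegative $\vec p=(p_0,\dots,p_n)$ that satisfies \eqref{system}--\eqref{IC}, with $p_0$ absolutely continuous and $p_i\in\W$ for $i\ge1$. The requirement $p_i(L,\cdot)=0$ plays the role of \eqref{mu}. Without it, total probability would be lost at the rate $\sum_ip_i(L,t)$, so it is forced on any trajectory that joins two points of $\PP$.

Rates are \emph{admissible} if they are nonnegative and a solution exists. They are \emph{locally bounded} if they are essentially bounded on $(0,l)\times(0,T)$ for each $l<L$. A \emph{feedback law} prescribes the repair flux as $\mu_ip_i=F_i(x,t,p_i(x,t))$.

\begin{prop}\label{prop_wp}
\begin{enumerate}
\item[(1)] A solution stays in $\PP$ and satisfies
\begin{equation}\label{BC2}
p_i(0,t)=\lambda_i\Big(1-\sum_{k\ge i}\hat p_k(t)\Big),\qquad i=1,\dots,n.
\end{equation}
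Conversely, if nonnegative $p_1,\dots,p_n\in\W$ satisfy their transport equations, their initial conditions and \eqref{BC2}, then they form a solution together with $p_0=1-\sum_k\hat p_k$.
\item[(2)] If each $F_i(x,t,\cdot)$ is nondecreasing, the closed-loop system has at most one solution. In particular, admissible rates determine their solution.
\end{enumerate}
\end{prop}

\begin{proof}
(1) By \eqref{BC}, $\sum_ip_i(0,t)=\Lambda p_0+\sum_k\gamma_k\hat p_k$. In view of \eqref{balance}, the equation for $p_0$ is therefore equivalent to the constancy of $p_0+\sum_k\hat p_k$. When this sum is one, \eqref{BC} and \eqref{BC2} coincide. In the converse, $p_0=p_1(0,\cdot)/\lambda_1\ge0$.

(2) This is the usual $L^1$ contraction argument. Let $\vec u$ be the difference of two solutions and $f_i$ the difference of their fluxes. Monotonicity gives $D|u_i|=-|f_i|-\gamma_i|u_i|$. Moreover,
\[
\frac{d|u_0|}{dt}\le-\Lambda|u_0|+\sum_i\|f_i\|_{L^1},\qquad
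\sum_i|u_i(0,t)|\le\Lambda|u_0|+\sum_k\gamma_k\|u_k\|_{L^1}.
\]
By \eqref{balance}, $\|\vec u(t)\|_X$ is nonincreasing.
\end{proof}

All of our closed-loop solutions come from the next statement, in which $b_i$ stands for an unknown boundary value.

\begin{prop}\label{prop_fix}
Let $\delta_i\colon(0,T)\to[0,1]$ be measurable, and let $\mathcal B$ be the set of measurable $\vec b$ with $0\le b_i\le\lambda_i\delta_i$. Suppose that each $\vec b\in\mathcal B$ determines nonnegative functions $u_k[\vec b]\in\W$, and that $|u_k[\vec b]-u_k[\vec b']|(x,t)$ vanishes for $x>t$ and is at most $|b_k-b_k'|(t-x)$ for $x<t$. Then some $\vec b\in\mathcal B$ satisfies
\begin{equation}\label{fix}
b_i=\lambda_i\Big(\delta_i-\sum_{k\ge i}\hat u_k[\vec b]\Big)^+,\qquad i=1,\dots,n.
\end{equation}
\end{prop}

\begin{proof}
The right side maps $\mathcal B$ into itself. When $\vec b$ is replaced by $\vec b'$, its $i$th component changes by at most $\lambda_i\sum_k\int_0^t|b_k-b_k'|$. Hence it is a contraction with constant $1/2$ for the norm $\sum_i\|e^{-2\Lambda t}b_i\|_{L^\infty}$.
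\end{proof}

We shall compare solutions with reference functions $r_i\in\W$. Set
\begin{equation}\label{def_w}
w_i=p_i-r_i,\qquad V_i=\sum_{k\ge i}\hat w_k,\qquad
\delta_i(t)=1-\frac{r_i(0,t)}{\lambda_i}-\sum_{k\ge i}\hat r_k(t).
\end{equation}
Then \eqref{BC2} is equivalent to
\begin{equation}\label{BCw}
w_i(0,t)=\lambda_i\big(\delta_i(t)-V_i(t)\big).
\end{equation}
Let $\vec q\in\PP$ be a target, with each $q_i$ extended by zero to $x>L$. Unless stated otherwise, the reference is the \emph{reserve}
\begin{equation}\label{reserve}
r_i(x,t)=e^{\gamma_i(T-t)}q_i(x+T-t).
\end{equation}
It satisfies $Dr_i=-\gamma_ir_i$ and $r_i(\cdot,T)=q_i$. Thus it is the mass that must be left unrepaired in order to form the target. For this reference, $r_i(0,t)=g_i(T-t)$ and $\delta_i(t)=d_i(T-t)$, where
\begin{equation}\label{def_d}
g_i(s)=e^{\gamma_is}q_i(s),\qquad
d_i(s)=1-\frac{g_i(s)}{\lambda_i}-\sum_{k\ge i}e^{\gamma_ks}\int_s^\infty q_k(x)\,dx .
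\end{equation}
The functions $d_i$ depend on the target but not on $T$ or $\vec\phi$. For a continuous target, $d_i(0)=0$ says that it satisfies the $i$th boundary condition.

Put $\beta_i=\lambda_i(1-\sum_{k\ge i}\hat\phi_k)$, and consider the following conditions for $i=1,\dots,n$.
\begin{enumerate}
\item[(R1)] $e^{\gamma_iT}q_i(x+T)\le\phi_i(x)$ for a.e.\ $x\in(0,L)$.
\item[(R2)] $\esslimsup_{s\uparrow T}g_i(s)\le\beta_i$.
\item[(R3)] $d_i\ge0$ a.e.\ on $(0,T)$.
\item[(R4)] Almost every $s\in(0,T)$ with $d_i(s)>0$ has a neighborhood on which each of $d_1,\dots,d_i$ has a positive essential infimum.
\end{enumerate}
Condition (R1) means $r_i(\cdot,0)\le\phi_i$. Since the $\hat r_k$ are continuous, (R2) means
\begin{equation}\label{corner}
\essliminf_{t\downarrow0}\delta_i(t)\ \ge\ V_i(0)=\sum_{k\ge i}\big(\hat\phi_k-\hat r_k(0)\big).
\end{equation}

\begin{prop}\label{prop_nec}
If admissible rates steer $\vec\phi$ to $\vec q$ at time $T$, then $w_i\ge0$, $V_i\le\delta_i$, and {\rm(R1)--(R4)} hold.
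\end{prop}

\begin{proof}
We have $D(e^{\gamma_it}w_i)=-e^{\gamma_it}\mu_ip_i\le0$, and $w_i$ vanishes where the characteristics leave $\Omega$. Hence $w_i$ is nonnegative and nonincreasing along characteristics. At $t=0$ this gives (R1). By \eqref{BCw} it gives $\delta_i\ge V_i\ge0$, which implies (R3) and, since $V_i$ is continuous, \eqref{corner}.

For integers $j>1/L$ let $Z_j=\{\tau\in(0,T-1/j):w_i(1/j,\tau+1/j)>0\}$. Up to a null set, the union of the $Z_j$ is $\{w_i(0,\cdot)>0\}$. If $t$ is a density point of $Z_j$, then $w_i(t-\tau,t)>0$ for $\tau$ in the set $Z_j\cap(t-1/j,t)$ of positive measure, so $\hat w_i(t)>0$. Thus $w_i(0,\cdot)=0$ a.e.\ on $\{V_i=0\}$. By \eqref{BCw}, $V_i(t)>0$ for a.e.\ $t$ with $\delta_i(t)>0$. For $k\le i$ we have $\delta_k\ge V_k\ge V_i$, and (R4) follows from the continuity of $V_i$.
\end{proof}

\section{Bilinear Controllability by Constrained Repair Actions}\label{sec_control}

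\textbf{Problem Statement.} For $\vec\phi\in\PP$ and $T>0$, let $\RR_T(\vec\phi)$ be the set of final states $\vec p(T)$ produced by admissible rates. Describe this set, construct feedback laws that reach its elements, and find the least time in which a steady state can be reached.

By a \emph{steady state} we mean $\vec q\in\PP$ such that, for $i=1,\dots,n$,
\begin{equation}\label{steady}
\begin{gathered}
q_i\in W^{1,1}(0,L),\qquad q_i>0\text{ on }[0,L),\qquad q_i(L)=0,\\
d_i(0)=0,\qquad g_i\text{ is nonincreasing}.
\end{gathered}
\end{equation}
These are the equilibria for nonnegative time-independent rates satisfying \eqref{mu}, the rates being $\mu_i^*=-g_i'/g_i$.

For $n=2$, the class $\mathcal D$ of \cite{AH} consists of the $\vec q\in\PP$ with $q_i\in W^{1,1}(0,L)$, $q_i(L)=0$, $d_i(0)=0$, $q_2'<0$, and $q_1'\le-\epsilon$ for some $\epsilon>0$.

\subsection{Design of the Repair Feedback}

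Our first law repairs the surplus over the reference at a proportional rate:
\begin{equation}\label{law0}
\mu_ip_i=-(D+\gamma_i)r_i+\Big(\kappa_i(t)+\frac1{L-x}\Big)(p_i-r_i)^+,\qquad\kappa_i\ge0 .
\end{equation}
For the reserve \eqref{reserve} the first term vanishes. With the convention $0/0=0$, the law becomes
\begin{equation}\label{law1}
\mu_i=\Big(\kappa_i(t)+\frac1{L-x}\Big)\Big(1-\frac{r_i}{p_i}\Big)^+\ge0 .
\end{equation}

\begin{thm}\label{thm_reach}
Let $T>0$ and $\vec\phi,\vec q\in\PP$. Then $\vec q\in\RR_T(\vec\phi)$ if and only if {\rm(R1)--(R4)} hold, and in that case $\vec q$ is reached by a feedback of the form \eqref{law1}. The closure of $\RR_T(\vec\phi)$ in $X$ is the convex set of all $\vec q\in\PP$ that satisfy {\rm(R1)} and {\rm(R3)}.
\end{thm}

The rates \eqref{law1} satisfy \eqref{mu} for a.e.\ $t<T$, because $r_i(\cdot,t)$ vanishes near $L$. Adding \eqref{mu} to the definition of admissibility would therefore not change the theorem. For $T>L$, conditions (R1) and (R2) are automatic and $d_i=1$ on $(L,T)$, so the reachable set depends on neither $\vec\phi$ nor $T$.

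Without the sign constraint, all four obstructions disappear.

\begin{thm}\label{thm_signed}
Let $T>0$ and $\vec q\in\PP$. In \eqref{law0} take
\begin{equation}\label{signed}
r_i(x,t)=\frac tT\,\frac{x}{x+T-t}\,q_i(x+T-t),\qquad\kappa_i(t)=\frac{1+\Lambda T}{T-t}.
\end{equation}
For every $\vec\phi\in\PP$, the closed-loop system has a unique solution, and $\vec p(T)=\vec q$. The solution stays in $\PP$, but the rates may be negative and unbounded.
\end{thm}

We now return to the reserve \eqref{reserve}. To obtain locally bounded rates, we repair at a fixed capacity $m(x)$ until only the reserve is left:
\begin{equation}\label{law2}
\mu_i=m(x)\,\mathbf 1_{\{p_i>r_i\}} .
\end{equation}

\begin{thm}\label{thm_bdd}
Let $T>0$ and $\vec\phi,\vec q\in\PP$. Suppose that $q_1,\dots,q_n$ are Lipschitz, positive on $[0,L)$ and zero at $L$. Consider the conditions {\rm(R1)}, {\rm(R2)} and, for all $i$,
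\begin{enumerate}
\item[\rm(B1)] $\phi_i\in L^\infty(0,l)$ whenever $0<l<L-T$;
\item[\rm(B2)] $d_i(0)=0$ and $d_i>0$ on $(0,T]$;
\item[\rm(B3)] $d_k^2\le C_0d_i$ on $[0,T]$ for all $k\ge i$ and some constant $C_0$.
\end{enumerate}
If they hold, then \eqref{law2} steers $\vec\phi$ to $\vec q$ at time $T$ for some nondecreasing $m\colon[0,L)\to(0,\infty)$ satisfying \eqref{mu}.

Conversely, assume either that $\phi_n>0$ a.e., or that $T>L$ and $\hat\phi_n<1$. If locally bounded admissible rates steer $\vec\phi$ to $\vec q$ at time $T$, then all five conditions hold.
\end{thm}

For a steady target, the final time can be removed from the feedback. With a constant gain $K>0$, let
\begin{equation}\label{law3}
\mu_i=\begin{cases}
0,&p_i<q_i,\\
\mu_i^*(x),&p_i=q_i,\\
\mu_i^*(x)+Kp_i/q_i,&p_i>q_i.
\end{cases}
\end{equation}
Define also
\begin{equation}\label{Tstar}
T_*(\vec\phi)=\min\big\{T\ge0:\ g_i(T)\le\beta_i\text{ and }g_i(x+T)\le e^{\gamma_ix}\phi_i(x)\text{ a.e., for all }i\big\}.
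\end{equation}
Since the $g_i$ are continuous and nonincreasing, the set in \eqref{Tstar} is a closed half-line containing $L$. Thus $T_*(\vec\phi)\le L$, with equality for $\vec\phi=(1,0,\dots,0)$.

\begin{thm}\label{thm_steady}
Let $\vec q$ be a steady state and $K_0=\max\{\Lambda,\,2/L,\,\Lambda^2/\min_iq_i(L/2)\}$.
\begin{enumerate}
\item[(1)] For $\vec\phi\in\PP$ and $T>0$, we have $\vec q\in\RR_T(\vec\phi)$ if and only if $T\ge T_*(\vec\phi)$.
\item[(2)] Let $K\ge K_0$. For every $\vec\phi\in\PP$, the feedback \eqref{law3} has a unique solution on $[0,\infty)$, and $\vec p(t)=\vec q$ for all $t\ge L+1/K$.
\item[(3)] Suppose also that each $g_i$ is Lipschitz and that $g_i(s)<g_i(0)$ for $s>0$. Let $\varepsilon>0$ and
\begin{equation}\label{gain}
K\ge\max\Big\{K_0,\ \frac2\varepsilon,\ \max_i\frac{\Lambda^2+\operatorname{Lip}g_i}{g_i(0)-g_i(\varepsilon/2)}\Big\}.
\end{equation}
Then, for every $\vec\phi\in\PP$, we have $\vec p(t)=\vec q$ for all $t\ge\max\{T_*(\vec\phi),\varepsilon\}$.
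\end{enumerate}
\end{thm}

For $n=1$, the targets of \cite{AH1} are steady states, so part (1) gives their exact control times. The targets of \cite{AH} need not be steady, and for them the answer is as follows.

\begin{corollary}\label{cor}
Let $n=2$ and $T>0$. The inclusion $\mathcal D\subset\RR_T(\vec\phi)$ holds for every $\vec\phi\in\PP$ if and only if
\[
T\ge L\qquad\text{and}\qquad\lambda_2(1+\lambda_1L)\le\lambda_1 .
\]
In that case, the Lipschitz elements of $\mathcal D$ are reached with locally bounded admissible rates.
\end{corollary}

\begin{remark}\label{rem_sign}
The argument for $\mu_1\ge0$ in \cite[Section 3.1]{AH} multiplies an inequality by $\partial_xp_1/p_1$, which is negative where $p_1$ decreases. No other feedback can remedy this. For example, let $\lambda_1=\lambda_2=1$, $L=8$ and
\[
\vec q=\Big(\tfrac1{25},\ \tfrac1{25}\big(1-\tfrac x8\big),\ \tfrac15\big(1-\tfrac x8\big)\Big)\in\mathcal D .
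\]
For $\vec\phi=(1,0,0)$, condition (R1) fails when $T<8$. Condition (R3) fails when $T\ge8$, since $d_1(4)\le1-e^4/50<0$. So nonnegative rates cannot reach this target from $\vec\phi$ at any time, even approximately.
\end{remark}

\subsection{Proofs of Theorems \ref{thm_reach}--\ref{thm_steady}}

By \eqref{BCw}, a surplus under repair reduces the inflow at $x=0$. The task is to keep $V_i\le\delta_i$, so that the inflow can still supply the reference. The next proposition does this for a general reference.

\begin{prop}\label{prop_track}
Let $r_i\in\W$ be nonnegative with $r_i(\cdot,0)\le\phi_i$, and define $\delta_i$ by \eqref{def_w}. Let $v_i\ge0$ be absolutely continuous on $[0,T]$, and put $U_i=\{v_i>0\}$. Let $\kappa_i\ge0$ be measurable and integrable on compact subsets of $U_i$. Assume that
\begin{enumerate}
\item[\rm(a)] $v_i(0)=\hat\phi_i-\hat r_i(0)$ and $v_i(T)=0$;
\item[\rm(b)] $\sum_{k\ge i}v_k\le\delta_i$ a.e., and $\delta_i=0$ a.e.\ outside $U_i$;
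\item[\rm(c)] $\dot v_i\ge\lambda_i-\kappa_iv_i$ a.e.\ on $U_i$.
\end{enumerate}
Then the feedback \eqref{law0} has a unique solution, and $p_i(\cdot,T)=r_i(\cdot,T)$ for $i=1,\dots,n$.
\end{prop}

\begin{proof}
For $\tau\le t$ put $\Pi_i(\tau,t)=\exp(-\int_\tau^t\kappa_i)$ if $[\tau,t]\subset U_i$, and $\Pi_i(\tau,t)=0$ otherwise. In the first case, (c) gives
\begin{equation}\label{Pi}
\Pi_i(\tau,t)\le\frac{v_i(t)}{v_i(\tau)}\exp\Big(-\int_\tau^t\frac{\lambda_i}{v_i}\Big).
\end{equation}
Hence, for $\tau\in U_i$, the nonincreasing function $\Pi_i(\tau,\cdot)$ tends to zero at the next zero of $v_i$. It is therefore absolutely continuous on $[\tau,T]$, solves $\partial_t\Pi_i=-\kappa_i\Pi_i$, and vanishes at $T$.

Note that $0\le\delta_i\le1$. For $\vec b\in\mathcal B$ and $\sigma=\min\{x,t\}$, define
\[
w_i(x,t)=e^{-\gamma_i\sigma}\,\frac{L-x}{L-x+\sigma}\,\Pi_i(t-\sigma,t)\times
\begin{cases}
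\phi_i(x-t)-r_i(x-t,0),&x>t,\\
b_i(t-x),&x<t.
\end{cases}
\]
By (b), $b_i$ vanishes outside $U_i$. By (a), $\phi_i=r_i(\cdot,0)$ if $0\notin U_i$. Thus $w_i$ has entry values $\phi_i-r_i(\cdot,0)$ and $b_i$. It is nonnegative and nonincreasing along characteristics, belongs to $\W$, and satisfies
\[
Dw_i=-\Big(\gamma_i+\kappa_i+\frac1{L-x}\Big)w_i,\qquad w_i(\cdot,T)=0 .
\]

We claim that $\hat w_i\le v_i$. Both sides vanish outside $U_i$. For $t\in U_i$ with $t>0$, let $t_0$ be the left endpoint of its component, and put $G(\tau)=\exp(-\int_\tau^t\lambda_i/v_i)$. Since $b_i\le\lambda_i$, \eqref{Pi} gives
\[
\hat w_i(t)\le v_i(0)\Pi_i(0,t)+\lambda_i\int_{t_0}^t\Pi_i(\tau,t)\,d\tau
\le v_i(t)\Big(G(t_0+)+\int_{t_0}^tG'(\tau)\,d\tau\Big)=v_i(t).
\]
Here we used that $\Pi_i(0,t)=0$ unless $[0,t]\subset U_i$.

Choose $\vec b$ by Proposition \ref{prop_fix} with $u_k=w_k$. The claim and (b) give $V_i\le\delta_i$, so \eqref{fix} reduces to \eqref{BCw}. Let $p_i=r_i+w_i$. On $\{p_i=0\}$ we have $r_i=0$, and hence $Dr_i=0$ a.e. The right side of \eqref{law0} thus vanishes there, and \eqref{law0} is realized by real-valued rates. Proposition \ref{prop_wp} shows that we have obtained the unique solution.
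\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_reach}]
Necessity is Proposition \ref{prop_nec}. Assume (R1)--(R4). In Section \ref{app} we construct functions $v_i$ satisfying (a) and (b) for the reserve. Put $\kappa_i=(\lambda_i+|\dot v_i|)/v_i$ on $U_i$ and $\kappa_i=0$ elsewhere. Then (c) holds, and Proposition \ref{prop_track} shows that \eqref{law1} reaches $\vec q$.

Conditions (R1) and (R3) are affine inequalities that are preserved by convergence in $X$. They define a closed convex set containing $\RR_T(\vec\phi)$. For $\vec q$ in this set and $0<\epsilon<1$, let
\[
q_i^\epsilon=(1-\epsilon)q_i\mathbf 1_{\{|x-T|>\epsilon\}},\qquad q_0^\epsilon=1-\sum_i\hat q_i^\epsilon .
\]
This target satisfies (R1) and (R2). It also satisfies (R3) and (R4), since $d_i^\epsilon\ge\epsilon+(1-\epsilon)d_i\ge\epsilon$. Hence it is reachable, and it tends to $\vec q$ as $\epsilon\to0$.
\end{proof}

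\begin{proof}[Proof of Theorem \ref{thm_signed}]
Along the characteristic $x+T-t=\xi$, the reference \eqref{signed} increases from $0$ to $q_i(\xi)$. Hence it belongs to $\W$, its entry values vanish, and $r_i(\cdot,T)=q_i$. Since $\hat r_i(t)\le(t/T)\hat q_i$, we have $\delta_i\ge\omega$, where $\omega=1-t/T$. With $\alpha=1+\Lambda T$, put
\[
v_i=\hat\phi_i\,\omega^\alpha+\frac{\lambda_i}{\Lambda}(\omega-\omega^\alpha).
\]
Then (a) holds, $v_i>0$ on $(0,T)$, $\sum_kv_k\le\omega$, and $\dot v_i+\kappa_iv_i=\lambda_i$. Proposition \ref{prop_track} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_bdd}]
Let $a=\frac13\min\{L,T\}$, and let $C_d$ be a Lipschitz constant for all $d_i$ on $[0,T]$. Steps 1--3 prove sufficiency.

\emph{Step 1: choice of $m$.} For $s>0$ and $0\le x<L$, put $\bar x=(L+x)/2$ and
\begin{gather*}
\rho(s)=\min_i\min_{[\min\{s,a\},\,T]}d_i,\qquad
A(x)=\max\Big\{\Lambda,\ \max_i\|\phi_i\|_{L^\infty(0,\bar x-T)}\Big\},\\
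H(x)=\ln\max\Big\{\frac{A(x)}{\min_i\min_{[0,\bar x]}q_i},\ \frac{2n(1+\Lambda L)}{\rho((L-x)/2)}\Big\},
\end{gather*}
where the norm is zero if $\bar x\le T$. By (B1) and (B2), $H$ is finite. It is nondecreasing and at least $\ln2$. With $c=\min_i\min_{[0,2a]}q_i$, set
\[
m(x)=m_0+\frac{2L\,H(\bar x)}{a(L-x)},\qquad
m_0=\max\Big\{\frac{\Lambda+C_d}{\rho(a)},\ \frac{2\Lambda C_d}{c},\ \frac{2n\Lambda^2C_0}{c}\Big\}.
\]
This function is nondecreasing and satisfies \eqref{mu}. For $a\le x<L$, let $I=[x-a(L-x)/L,\,x]$. Every $\xi\in I$ satisfies $L-\xi\le2(L-x)$, so $\bar\xi\ge x$ and $m(\xi)\ge H(x)/|I|$. Therefore
\begin{equation}\label{mH}
\int_{x-a}^xm(\xi)\,d\xi\ge H(x),\qquad a\le x<L .
\end{equation}

\emph{Step 2: the closed loop up to time $T-a$.} For $\vec b\in\mathcal B$, let $y_i\in\W$ solve
\[
Dy_i=-(\gamma_i+m)y_i,\qquad y_i(\cdot,0)=\phi_i,\qquad y_i(0,\cdot)=r_i(0,\cdot)+b_i .
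\]
By \eqref{def_w}, $y_i(0,\cdot)\le\lambda_i$. Put $w_i=(y_i-r_i)^+$ and $p_i=r_i+w_i$. Then $p_i(\cdot,0)=\phi_i$ by (R1), $w_i(0,\cdot)=b_i$, and
\begin{equation}\label{relay}
Dw_i=-\gamma_iw_i-m\,p_i\mathbf 1_{\{w_i>0\}} .
\end{equation}
Choose $\vec b$ by Proposition \ref{prop_fix} with $u_k=w_k$. It suffices to prove $V_i\le\delta_i$ on $[0,T)$. Indeed, \eqref{BCw} then holds, so $\vec p$ is the solution for \eqref{law2}, and continuity gives $V_1(T)\le d_1(0)=0$.

By \eqref{balance} and \eqref{relay}, $\dot V_i\le\Lambda-m_0V_i$. On $[0,T-a]$ we have $\delta_i\ge\rho(a)$, so $V_i>\delta_i$ implies $\dot V_i\le-C_d\le\dot\delta_i$. By \eqref{corner} and the comparison principle, $V_i\le\delta_i$ on this interval.

\emph{Step 3: the final interval.} Let $t=T-s$ with $0<s\le a$, so that $t\ge2a$, and let $k\ge i$. We split $\hat w_k(t)$ into three parts.

If $x<a$, the characteristic through $(x,t)$ entered at $(0,t-x)$, and $r_k\ge q_k(x+s)\ge c$ on it. By \eqref{relay},
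\[
w_k(x,t)\le\big(\lambda_k\delta_k(t-x)-m_0cx\big)^+\le\big(\Lambda\delta_k(t)-\tfrac12m_0cx\big)^+ .
\]
Using (B3), we obtain $\int_0^aw_k\,dx\le\Lambda^2\delta_k(t)^2/(m_0c)\le\delta_i(t)/(2n)$.

If $x>a$, the characteristic has crossed $[x-a,x]$. By \eqref{mH}, $y_k(x,t)$ is at most $e^{-H(x)}$ times its entry value. For $a<x<L-2s$ we have $x+s<\bar x$, and thus $x-t<\bar x-T$. The entry value is then at most $A(x)$, so $y_k(x,t)\le\min_{[0,\bar x]}q_k\le r_k(x,t)$ and $w_k(x,t)=0$.

Finally, $L-2s\ge a$, and the entry values of the characteristics present at time $t$ have integral at most $1+\Lambda L$. Hence
\[
\int_{L-2s}^Lw_k\,dx\le(1+\Lambda L)e^{-H(L-2s)}\le\frac{\rho(s)}{2n}\le\frac{\delta_i(t)}{2n}.
\]
Summing over $k\ge i$ gives $V_i(t)\le\delta_i(t)$.

\emph{Step 4: necessity.} Proposition \ref{prop_nec} gives (R1), (R2) and $V_i\le\delta_i$, now everywhere by continuity. If $l<L-T$ and $M$ bounds the rates for $x<l+T$, then $\phi_i(x)\le e^{(M+\gamma_i)T}q_i(x+T)$ on $(0,l)$. This is (B1).

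On characteristics entering through $x=0$ we have $0\le w_k\le p_k\le\lambda_k$. So there is a constant $M_1$ with $|Dw_k|\le M_1$ on them while $x<a$. Since $w_i(\cdot,T)=0$, \eqref{BCw} yields $0\le d_i(s)\le V_i(T-s)+M_1s/\lambda_i$ for $s<a$. Thus $d_i(0)=0$.

Next, $u=1-\hat p_n$ satisfies $\dot u=-\lambda_nu+\int_0^L\mu_np_n\,dx$. If $\hat\phi_n<1$, then $u>0$. If $\phi_n>0$ a.e., then $p_n(L,\cdot)=0$ forces
\[
\int_0^t\!\!\int_0^L\mu_np_n\,dx\,d\tau\ge\int_{(L-t)^+}^L\phi_n\,dx>0,
\]
so again $u(t)>0$ for $t>0$. In both cases $p_n(0,\cdot)=\lambda_nu>0$ a.e.

For $t<T$ we have $w_n=p_n$ on the interval $(L-T+t)^+<x<L$. Under locally bounded rates, a positive entry value stays positive while $x<L$. If $\phi_n>0$ a.e., it follows that $\hat w_n(t)>0$ for $0\le t<T$. If $T>L$, the same follows for $0<t<T$ from the part of the interval where $x<t$, while $\delta_i(0)=1$. Since $\delta_i\ge\hat w_n$, this proves (B2).

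For (B3), let $k\ge i$ and $t\ge T-a$. By \eqref{BCw} and $V_k\le V_i\le\delta_i$, we have $w_k(0,\cdot)\ge\lambda_k(\delta_k-\delta_i)$. With $M_2=M_1+2\Lambda C_d+\Lambda/a$, it follows that
\[
w_k(x,t)\ge\lambda_k\big(\delta_k(t)-\delta_i(t)\big)-M_2x,\qquad0<x<a .
\]
The right side is nonpositive at $x=a$. Integrating its positive part gives
\[
\delta_i(t)\ge\hat w_k(t)\ge\frac{\lambda_k^2}{2M_2}\big((\delta_k(t)-\delta_i(t))^+\big)^2 .
\]
Since $\delta_i\le1$, this gives (B3) on $[0,a]$. On $[a,T]$ it follows from (B2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_steady}]
(1) Subtracting $d_i(0)=0$ from \eqref{def_d}, we find for $s>0$ that
\[
d_i(s)=\frac{g_i(0)-g_i(s)}{\lambda_i}+\sum_{k\ge i}\int_0^\infty e^{-\gamma_kx}\big(g_k(x)-g_k(x+s)\big)\,dx\ \ge\ \int_0^sq_n\,dx>0 .
\]
As $d_i$ is continuous, (R3) and (R4) hold for all $T$. Conditions (R1) and (R2) are those in \eqref{Tstar}, so Theorem \ref{thm_reach} gives the claim.

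(2) We first construct the solution on an arbitrary interval $[0,T]$. Consider a characteristic that enters at $x=x_0$ with the value $\zeta\ge0$. After an elapsed time $\sigma$, so that $x=x_0+\sigma$, the transport equation with \eqref{law3} is solved by
\begin{equation}\label{explicit}
p_i=\begin{cases}
\min\{q_i(x),\ \zeta e^{-\gamma_i\sigma}\},&\zeta\le q_i(x_0),\\[2pt]
q_i(x)\big/\min\{1,\ q_i(x_0)/\zeta+K\sigma\},&\zeta>q_i(x_0).
\end{cases}
\end{equation}
The first line uses the monotonicity of $g_i$, and the second uses $D(q_i/p_i)=K$ on $\{p_i>q_i\}$. This function is nonnegative and nonincreasing, and it vanishes at $x=L$. It is $1$-Lipschitz in $\zeta$, because the flux is nondecreasing in $p_i$.

Apply Proposition \ref{prop_fix} with $\delta_i=1$ and $u_k=p_k$, the entry values being $\phi_k$ and $b_k$. For $S=\sum_k\hat p_k$, equation \eqref{fix} gives $b_i\le\lambda_i\big((1-S)^++\sum_{1\le k<i}\hat p_k\big)$. Hence $\dot S\le\Lambda(1-S)^+$, and $S\le1$ by the comparison principle. Thus \eqref{fix} is \eqref{BC2}. By Proposition \ref{prop_wp}, there is a unique solution on every $[0,T]$, and hence on $[0,\infty)$.

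Define the deviation and its positive and negative masses by
\[
z_i=p_i-q_i,\qquad E_i=\sum_{k\ge i}\int_0^Lz_k^+\,dx,\qquad N_i=\sum_{k\ge i}\int_0^Lz_k^-\,dx .
\]
Since $d_i(0)=0$, condition \eqref{BC2} reads
\begin{equation}\label{BCz}
z_i(0,t)=\lambda_i\big(N_i(t)-E_i(t)\big).
\end{equation}
By \eqref{explicit}, $z_i$ keeps its sign along a characteristic until it vanishes, and then stays zero. If it starts positive, it vanishes within the time $1/K$.

We have $Dz_k^-=(q_k'+\gamma_kp_k)\mathbf 1_{\{z_k<0\}}\ge q_k'$, so \eqref{balance} gives $\dot N_i\ge-\sum_kq_k(0)\ge-\Lambda$. Where $z_k>0$ and $x\le L/2$, we have $Dz_k\le-Kq_k\le-\Lambda^2$.

Let $t\ge1/K$. If $z_k(x,t)>0$, then $x<1/K\le L/2$, and therefore
\[
z_k(x,t)\le\lambda_kN_k(t-x)-\Lambda^2x\le\lambda_kN_k(t).
\]
Integrating over $x<1/K$ and using $N_k\le N_i$ for $k\ge i$, we obtain
\begin{equation}\label{EN}
E_i(t)\le\frac\Lambda K\,N_i(t)\le N_i(t),\qquad t\ge1/K .
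\end{equation}
By \eqref{BCz}, $z_i\ge0$ on the characteristics that enter after time $1/K$. Hence $N_1(t)=0$ for $t\ge L+1/K$, and \eqref{EN} then gives $\vec p(t)=\vec q$.

(3) Fix any $T\ge\max\{T_*(\vec\phi),\varepsilon\}$, and let $r_i$ be the reserve for this $T$. Write $B_i=\lambda_i(1-\sum_{k\ge i}\hat p_k)$ for the boundary value of $p_i$. Since $\mu_kp_k\ge Kz_k^+$, \eqref{balance} and \eqref{BCz} give
\[
\dot B_i\ge-\Lambda^2+K\lambda_iE_i\ge-\Lambda^2+K\big(g_i(0)-B_i\big).
\]
For $t\le1/K$ we have $g_i(T-t)\le g_i(\varepsilon/2)$. At such times, $B_i(t)<g_i(T-t)$ implies $\dot B_i\ge\operatorname{Lip}g_i$ by \eqref{gain}. Since $B_i(0)=\beta_i\ge g_i(T)$, the comparison principle gives $B_i\ge r_i(0,\cdot)$ on $[0,1/K]$. Together with (R1), this shows that $p_i\ge r_i$ at the entry of the characteristics that enter by time $1/K$.

Suppose that $z_i(x,T)<0$. Then $z_i<0$ on the whole characteristic through $(x,T)$, so it entered by time $1/K$ and $\mu_i=0$ on it. Thus $p_i$ and $r_i$ solve the same linear equation there, and $p_i(x,T)\ge r_i(x,T)=q_i(x)$, a contradiction. Hence $N_1(T)=0$, and $\vec p(T)=\vec q$ by \eqref{EN}.
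\end{proof}

\begin{remark}
By \eqref{explicit}, the rates produced by \eqref{law3} satisfy
\[
0\le\mu_i\le\mu_i^*+\max\{K\lambda_i/q_i(0),\,1/t\}
\]
for every initial state. For $x<l$, the term $1/t$ can be replaced by $K\|\phi_i/q_i\|_{L^\infty(0,l)}$. So for a Lipschitz steady state and bounded initial densities, the rates are locally bounded, uniformly in time.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\nu=\lambda_1/(1+\lambda_1L)$. For $\vec q\in\mathcal D$ put $h(s)=q_1(s)/\lambda_1+\int_s^\infty q_1\,dx$. From $d_i(0)=0$ we get
\[
d_2(s)\ge\int_0^sq_2\,dx,\qquad d_1(s)=\int_0^sq_2\,dx+h(0)-e^{\lambda_2s}h(s).
\]
Since $q_1$ decreases, $h'\le-q_1\le-\nu h$. If $\lambda_2\le\nu$, it follows that $d_1(s)\ge\int_0^sq_2\,dx>0$ as well. This gives (R3), (R4) and (B2). For a Lipschitz target, $d_2(s)=O(s)$, so (B3) holds too. If $T\ge L$, then (R1), (R2) and (B1) are automatic. Theorems \ref{thm_reach} and \ref{thm_bdd} give sufficiency.

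If $T<L$, then (R1) fails for $\vec\phi=(1,0,0)$. If $\lambda_2>\nu$, take $q_1=c_1(1-x/L)^{1/j}$ and $q_2=c_2(1-x/L)^j$ with
\[
c_2=\frac{\lambda_2}{1+\lambda_2L/(j+1)},\qquad
c_1=\frac{\lambda_1(1-\hat q_2)}{1+\lambda_1Lj/(j+1)},\qquad q_0=\frac{c_1}{\lambda_1}.
\]
These targets lie in $\mathcal D$ for $j\ge1$. As $j\to\infty$, we have $d_1(s)\to1-e^{\lambda_2s}(1-\nu s)$ for $0<s<L$. The limit is negative for small $s$, so (R3) fails for large $j$.
\end{proof}

\section{Conclusion}\label{sec_concl}

With nonnegative repair rates, the mass that forms the target must be carried through the system unrepaired, and the inflow must be large enough to supply it. The functions \eqref{def_d} measure the room left by this requirement. Together with the initial data, they determine the exact reachable set and its closure, and they lead to the formula \eqref{Tstar} for the minimal time to a steady state. As in \cite{AH}, we have assumed that each state is entered at the same rate from all better states, which gives \eqref{BC2} its form. We have not treated systems in which a degraded unit fails faster than a good one, or repair rates subject to an upper bound fixed in advance.

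\section{Appendix}\label{app}

\emph{Construction of the functions $v_i$ in the proof of Theorem \ref{thm_reach}.} Assume (R1)--(R4). For $t\in[0,T]$ let
\[
\eta_k(t)=\min\Big\{T-t,\ \essinf_{0<\tau<T}\Big(\min_{i\le k}\delta_i(\tau)+|t-\tau|\Big)\Big\}.
\]
This function is Lipschitz, vanishes at $T$, and is nonnegative by (R3). For $i\le k$, we have $\eta_k\le\delta_i$ at the Lebesgue points of $\delta_i$. By (R4), $\eta_k>0$ a.e.\ on $\{\delta_k>0\}$.

With $V_i(0)$ as in \eqref{corner}, define for $0<t\le T$
\[
\chi(t)=\min\Big(\{1\}\cup\Big\{\frac1{V_i(0)}\essinf_{(0,t)}\delta_i:\ V_i(0)>0\Big\}\Big),
\]
and set $\chi=0$ for $t>T$. Then $\chi$ is nonnegative and nonincreasing, and $\chi V_i(0)\le\delta_i$ a.e. By \eqref{corner}, $\chi(0+)=1$. Put
\[
\theta(0)=1,\qquad\theta(t)=\Big(1-\frac tT\Big)\int_1^2\chi(\sigma t)\,d\sigma\quad(0<t\le T).
\]
The integral equals $t^{-1}\int_t^{2t}\chi$. Hence $\theta$ is locally Lipschitz on $(0,T]$. It is also continuous and nonincreasing on $[0,T]$, and therefore absolutely continuous. Moreover, $\theta\le\chi$ and $\theta<1$ on $(0,T]$, and $\theta(T)=0$. Finally, let
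\[
v_k=\theta^2\big(\hat\phi_k-\hat r_k(0)\big)+\frac{1-\theta}{n}\,\eta_k .
\]
These functions are absolutely continuous, are nonnegative by (R1), and satisfy (a). Each $v_k$ is positive a.e.\ on $\{\delta_k>0\}$, and
\[
\sum_{k\ge i}v_k\le\theta^2V_i(0)+(1-\theta)\delta_i\le\theta\delta_i+(1-\theta)\delta_i=\delta_i .
\]
This proves (b). \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AH1} D.~O. Adu and W.~Hu, Bilinear controllability of a simple reparable system, arXiv:2407.05009, 2024.

\bibitem{AH} D.~O. Adu and W.~Hu, Well-posedness and bilinear controllability of a repairable system with degraded state, arXiv:2407.05014, version of July 2024.

\bibitem{BHM} N.~Boardman, W.~Hu and R.~Mishra, Optimal maintenance design for a simple reparable system, \emph{Proc. 58th IEEE Conference on Decision and Control} (2019), 3098--3103.

\bibitem{Chung} W.~K. Chung, A reparable multi-state device with arbitrarily distributed repair times, \emph{Microelectron. Reliab.} 21 (1981), 255--256.

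\bibitem{Cox} D.~R. Cox, The analysis of non-Markovian stochastic processes by the inclusion of supplementary variables, \emph{Proc. Cambridge Philos. Soc.} 51 (1955), 433--441.

\bibitem{Davies} G.~S. Davies, Structural control in a graded manpower system, \emph{Management Science} 20 (1973), 76--84.

\bibitem{EKKB} K.~Elamvazhuthi, H.~Kuiper, M.~Kawski and S.~Berman, Bilinear controllability of a class of advection-diffusion-reaction systems, \emph{IEEE Trans. Automat. Control} 64 (2019), 2282--2297.

\bibitem{GA} P.~P. Gupta and S.~C. Agarwal, Cost function analysis of a 3-state repairable system, \emph{Microelectron. Reliab.} 24 (1984).

\bibitem{HMT} N.~Hegoburu, P.~Magal and M.~Tucsnak, Controllability with positivity constraints of the Lotka--McKendrick system, \emph{SIAM J. Control Optim.} 56 (2018), 723--750.

\bibitem{Hu16} W.~Hu, Differentiability and compactness of the $C_0$-semigroup generated by the reparable system with finite repair time, \emph{J. Math. Anal. Appl.} 433 (2016), 1614--1625.

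\bibitem{HL} W.~Hu and J.~Liu, Optimal bilinear control of a reparable multi-state system, \emph{Internat. J. Control} 95 (2022), 851--866.

\bibitem{KK} I.~Karafyllis and M.~Krstic, Stability of integral delay equations and stabilization of age-structured models, arXiv:1609.09437, 2016.

\bibitem{PZ} D.~Pighin and E.~Zuazua, Controllability under positivity constraints of semilinear heat equations, arXiv:1711.07678, 2017.

\bibitem{SWHK} Y.~Song, Y.~Wang, J.~Holloway and M.~Krstic, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, \emph{Automatica} 83 (2017), 243--251.

\bibitem{Utkin} V.~I. Utkin, \emph{Sliding Modes in Control and Optimization}, Springer, 1992.

\bibitem{XYZ} H.~Xu, J.~Yu and G.~Zhu, Asymptotic property of a reparable multi-state device, \emph{Quart. Appl. Math.} 63 (2005), 779--789.

\end{thebibliography}

\end{document}
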